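\documentclass[10pt]{article}
\usepackage{mathpazo}
\usepackage[a4paper,width=150mm,top=25mm,bottom=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{titlesec}
\usepackage[colorlinks=true,linkcolor=magenta,citecolor=blue]{hyperref}

\newcommand{\X}{\mathbb{X}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Sp}{\tilde{\mathcal{S}}}
\newcommand{\smry}{\mathsf{smry}}
\newcommand{\vin}{\mathrm{in}}
\newcommand{\vout}{\mathrm{out}}
\newcommand{\cl}{\mathsf{l}}
\newcommand{\rr}{\mathsf{r}}
\newcommand{\Col}{\mathsf{C}}
\newcommand{\Ns}{N^{\mathrm{s}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\im}{im}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
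\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{question}{Question}
\newtheorem{convention}{Convention}

\titleformat{\section}[block]{\centering\large\bfseries}{\thesection.}{0.5em}{}[]
\titleformat{\subsection}[block]{\centering\normalsize\bfseries}{\thesubsection.}{0.3em}{}[]

\title{\scshape\LARGE The trek criterion for embedded SVAR processes:\\
\large Valid for period two, false for every larger period}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Temporally incomplete observations of a structural vector autoregressive (SVAR) process can be analyzed by splitting each component into $R$ periodically sampled subprocesses. If the coefficients vary freely with the phase, then $N$ disjoint treks between two sets of subprocesses force their cross-spectrum to have generic rank at least $N$. Reiter left open how this criterion carries over to embedded processes, whose coefficients are the same in all phases. We prove that for $R=2$ it carries over unchanged, together with an exact formula for the rank, and that it fails for every $R\geq3$. The rank is always at least $N/(2R)$. This bound is optimal up to a factor $R^{o(1)}$ along the periods $R=\lcm(1,\dots,n)$, for which we construct a chain of processes with $R^{1-o(1)}$ disjoint treks and a cross-spectrum of rank one. Finally, for every $R\geq3$ we give a Gaussian model and an observational pattern in which instruments identify a causal effect for generic $R$-periodic coefficients, although in the time-invariant model the effect is identifiable at no parameter value.
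\end{abstract}

\section{Introduction}
In a linear causal model, instruments identify an effect when a certain cross-covariance matrix is invertible. For generic coefficients, invertibility can be read from the causal graph by searching for a system of disjoint treks \cite{STD}. The argument uses that every link has a coefficient of its own, so that the contribution of a trek system to the determinant cannot be cancelled by other systems.

Reiter \cite{Reiter} brings this method to time series in which observations are missing according to a periodic pattern. Each component process is split into periodically sampled subprocesses, which become the vertices of a summary graph. For structural vector autoregressive (SVAR) processes with freely varying periodic coefficients, disjoint treks on this graph certify an invertible subspectrum \cite[Proposition~17]{Reiter}. This yields an identification theorem in which subprocesses of different components serve jointly as instruments \cite[Theorem~18]{Reiter}.

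One would like to use such instruments for an ordinary stationary SVAR process as well. To do so, one \emph{embeds} the process, that is, one regards it as a process of period $R$. Each coefficient then sits on $R$ links of the summary graph, and the trek criterion no longer applies as stated. Its adaptation to embedded processes, with $R=2$ as the motivating case, is posed as an open problem in \cite[Remark~5]{Reiter}.

To see what can go wrong, let $\X_u$ be white noise of variance $\omega_u$ and let
\begin{align*}
\X_v(t)&=\alpha_0\X_u(t)+\alpha_1\X_u(t-1)+\eta_v(t), &
\X_w(t)&=\beta_0\X_v(t)+\beta_1\X_v(t-2)+\eta_w(t).
\end{align*}
The paths $u(0)\to v(0)\to w(0)$ and $u(-2)\to v(-1)\to w(1)$ stay disjoint when time is read modulo $R=4$. But the cross-spectrum between their end points is $[\omega_u\beta_i\alpha_j]_{i,j\in\{0,1\}}$, which is singular for all coefficients. In this paper, we determine for which periods such cancellations occur and how large they can be.

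The threshold lies between two and three. For $R=2$ and every graph, cyclic or not, the generic rank of an embedded subspectrum equals the largest size of a trek system without sided intersection (Theorem~\ref{thm:two}). For every $R\geq3$, even pairwise disjoint treks fail to guarantee invertibility (Proposition~\ref{prop:fail}).

Beyond the threshold, $N$ disjoint treks still force rank at least $N/(2R)$, however large the graph is (Theorem~\ref{thm:lower}). In the other direction, we construct a chain of autoregressive processes with a subspectrum of rank one and
\begin{align*}
N\geq \frac{R}{q(R)}\,e^{-3\sqrt{\log R}}
\end{align*}
disjoint treks, where $q(R)$ is the largest prime power dividing $R$ (Theorem~\ref{thm:chain}). For $R=\lcm(1,\dots,n)$, the common period of the sampling intervals $1,\dots,n$, this is $R^{1-o(1)}$. Hence no bound of the form $\rank\geq cN/R^{1-\varepsilon}$, with $c,\varepsilon>0$, holds for all $R$.

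The same threshold governs identification. Instrumental subprocesses that do not descend from the target process can be used for embedded processes when $R=2$. For every $R\geq3$ there is a Gaussian model that meets all hypotheses of the identification theorem of \cite{Reiter}, and in which the observed distribution does not determine the time-invariant effect (Theorem~\ref{thm:id}). So the failure cannot be repaired by a better identification formula.

Section~\ref{sec:prelim} introduces embedded spectra and relates their minors to perfect matchings. Section~\ref{sec:threshold} establishes the threshold, Section~\ref{sec:size} bounds the loss of rank, and Section~\ref{sec:id} treats identification. Two longer proofs are given in the appendix.

\subsection{Related work}
Trek separation for models with free coefficients is due to Sullivant, Talaska and Draisma \cite{STD}, see \cite{DST} for cyclic graphs. Its counterpart for transfer matrices is due to van der Woude \cite{vdW}. For spectra of stationary SVAR processes, which is the case $R=1$, see \cite{RWGR}. The closest work is \cite{Reiter}, from which we take the embedding, the summary graph and the instrumental setting. Instruments and faithfulness for fully sampled processes are studied in the time domain in \cite{TSWP,GP}.

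It is known that equal coefficients can produce constraints that the graph does not show. In particular, there are colored Gaussian DAG models without faithful distributions \cite{BKMS}. On the other hand, some forms of repetition leave the generic rank of a patterned matrix unchanged, for instance symmetry \cite{LCPPP} and lower triangular block Toeplitz structure \cite{Reissig}. Theorem~\ref{thm:two} is a result of the second kind. It has to handle two repetitions at once, since a coefficient occurs in both phases and on both sides of a trek.

We use several ideas from elsewhere. Example~\ref{ex:three} encodes the singularity of skew-symmetric $3\times3$ matrices, the standard example of a singular matrix space without a combinatorial obstruction \cite{Lovasz}. Appendix~\ref{app:pattern} uses standard reductions from matching theory \cite{LP}. Proposition~\ref{prop:sqrt} uses the known fact that sparse matrices with non-zero diagonal have large rank, see \cite{GRW}. The choice of dimension in Theorem~\ref{thm:chain} follows Behrend \cite{Behrend}. Appendix~\ref{app:div} works with multigraded $K$-polynomials \cite{MS}, and its divisibility argument is in the spirit of $K$-theoretic obstructions in period--index problems \cite{AW}.

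\subsection{Basic notation}
We write $[a,b]$ for the set of integers from $a$ to $b$, and $[M]_{X,Y}$ for the submatrix of $M$ with rows $X$ and columns $Y$. For a matrix of rational functions in $z$, the matrix $M^\ast$ is obtained by substituting $z^{-1}$ for $z$. The exponent of $2$ in a positive integer $n$ is $\nu(n)$. Logarithms are natural.

\section{Preliminaries}\label{sec:prelim}
\subsection{Embedded SVAR processes}
A stationary time series graph $\G$ over a finite set $V$ is specified by finitely many \emph{relations} $u\to_k v$, where $u,v\in V$ and $k\geq0$, and $k\geq1$ if $u=v$. We say that $\G$ has \emph{no feedback} if no non-empty chain of relations leads from a process to itself. A stable SVAR process compatible with $\G$ is the stationary causal solution of
\begin{align*}
\X_v(t)=\sum_{u\to_k v}\phi_{u,v}(k)\,\X_u(t-k)+\eta_v(t),
\end{align*}
where the $\eta_v$ are independent zero-mean white noise processes with variances $\omega_v>0$.

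Fix $R\geq2$, and let $v_i$ denote the subprocess $(\X_v(Rt+i))_{t\in\Z}$. The subprocesses with $i\in[0,R-1]$ form the \emph{embedded process}. It is again an SVAR process, and its lag polynomial and spectrum are
\begin{align}\label{eq:spectrum}
[\Phi_R]_{u_i,v_j}&=\sum_{\substack{k:\,u\to_k v\\ i+k\equiv j\ (R)}}\phi_{u,v}(k)\,z^{(i+k-j)/R}, &
\Sp&=B^{-\top}\Omega_R B^{-\ast}.
\end{align}
Here $B=I-\Phi_R$, and $\Omega_R$ is diagonal with entry $\omega_v$ at $v_i$. We regard the coefficients $\Phi$, the variances $\Omega$ and $z$ as indeterminates. For sets $X,Y$ of subprocesses, $\rho(X,Y)$ denotes the rank of $[\Sp]_{X,Y}$ over the field $\R(\Phi,\Omega,z)$. It equals the rank over $\R(z)$ for almost all stable parameter values.

\begin{convention}
We allow any integer $i$ in $v_i$. Changing $i$ by a multiple of $R$ shifts the subprocess in time, which multiplies a row or column of $\Sp$ by a power of $z$. This does not affect ranks, and we treat the shifted subprocess as the same vertex. For the same reason it is immaterial that \cite{Reiter} indexes subprocesses by the times $Rt-i$.
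\end{convention}

\begin{remark}
The stationary form of a $P$-stationary SVAR process in the sense of \cite{Reiter} is a stationary SVAR process over $V\times[0,P-1]$. Hence Theorems~\ref{thm:two} and~\ref{thm:lower} also cover the embedding from period $P$ to period $RP$, with $V\times[0,P-1]$ in place of $V$.
\end{remark}

Suppose that $u$ has no incoming relation, and let $\theta(k)$ be the coefficient of $\eta_u(t-k)$ in $\X_w(t)$. Then \eqref{eq:spectrum} reduces to
\begin{align}\label{eq:source}
\Sp_{u_i,w_j}=\omega_u\sum_{m\in\Z}\theta(j-i+mR)\,z^{-m}.
\end{align}

\subsection{Trek systems and perfect matchings}
The \emph{embedded summary graph} $\smry(\G_R)$ has the subprocesses as vertices. Two distinct vertices are joined by a link $u_i\to v_j$ if there is a relation $u\to_k v$ with $i+k\equiv j$ modulo $R$. A \emph{trek} from $x$ to $y$ is a pair of directed paths with a common first vertex, the \emph{top}. Its \emph{left side} ends at $x$ and its \emph{right side} ends at $y$. Expanding $B^{-1}=\sum_n\Phi_R^n$ in \eqref{eq:spectrum} gives a power series with non-negative coefficients, so $\Sp_{x,y}\neq0$ if and only if there is a trek from $x$ to $y$.

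Let $N(X,Y)$ be the largest number of pairwise vertex-disjoint treks from $X$ to $Y$. These are the trek systems used in \cite{Reiter}. Let $\Ns(X,Y)$ be the largest number of treks \emph{without sided intersection}, meaning that the left sides are pairwise disjoint and the right sides are pairwise disjoint. Clearly $N\leq\Ns$.

\begin{question}\label{q:main}
Does $\rho(X,Y)\geq N(X,Y)$ hold for all $\G$, $X$ and $Y$? If not, how large can $N/\rho$ be?
\end{question}

We will use the following standard linearization. Let
\begin{align*}
K=\begin{bmatrix}\Omega_R&B^\top\\ B^\ast&0\end{bmatrix},
\end{align*}
and label the rows and columns of the first block by $a^\vin$ and those of the second block by $a^\vout$, where $a$ is a subprocess. Let $K(X,Y)$ be obtained by deleting the columns $x^\vout$ for $x\in X$ and the rows $y^\vout$ for $y\in Y$.

\begin{lemma}\label{lem:linear}
Let $|X|=|Y|=n$. Then $[\Sp]_{X,Y}$ is invertible if and only if $K(X,Y)$ is. The non-zero entries of $K(X,Y)$ contain a perfect matching of rows to columns if and only if $\Ns(X,Y)=n$.
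\end{lemma}
\begin{proof}
The lower right block of $K^{-1}$ is $-\Sp$, so the first claim is Jacobi's identity for complementary minors.

Given $n$ treks without sided intersection, shorten their sides so that no side repeats a vertex. For each top $a$, match row $a^\vin$ with column $a^\vin$. For each link $a\to b$ on a left side, match column $a^\vout$ with row $b^\vin$. If $a$ is on no left side, match column $a^\vout$ with row $a^\vin$. Do the same for the right sides, with rows and columns exchanged. This gives a perfect matching.

Conversely, the off-diagonal entries of $B^\top$ used by a perfect matching form a subgraph in which every vertex has at most one incoming and one outgoing link. Its paths, including trivial ones, connect the set $\{a\mid\text{row }a^\vin\text{ is matched with column }a^\vin\}$ disjointly and bijectively to $X$. The entries of $B^\ast$ connect the same set to $Y$.
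\end{proof}

\section{The trek criterion under embedding}\label{sec:threshold}
\subsection{Period two}
For $R=2$, each coefficient occurs up to four times in $K(X,Y)$. To argue by induction, we introduce a larger class of matrices with this symmetry. Let $\Col=\{\cl_0,\cl_1,\rr_0,\rr_1\}$ be a set of four \emph{colors}, recording a side and a phase. Let $\sigma$ be the involution of $\Col$ that exchanges the subscripts $0$ and $1$.

\begin{definition}[Pattern]
A \emph{pattern} is a finite bipartite multigraph on \emph{out-vertices} and \emph{in-vertices}, with a parity $p_e\in\{0,1\}$ for each edge $e$ and a set $F_a\subseteq\Col$ for each vertex $a$. Its \emph{cover} has the \emph{nodes} $(a,c)$ with $c\in F_a$, and the following weighted links.
\begin{itemize}
\item An edge $e$ between the out-vertex $u$ and the in-vertex $w$ gives a link of weight $x_e$ between $(u,\sigma^{p_e}c)$ and $(w,c)$, for every $c$ such that both nodes exist. These links are the \emph{copies} of $e$.
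\item An in-vertex $w$ gives a \emph{top link} of weight $\omega_w$ between $(w,\cl_i)$ and $(w,\rr_i)$, for every $i$ such that both nodes exist.
\end{itemize}
The weights $x_e$ and $\omega_w$ are independent indeterminates. The cover is bipartite, with \emph{rows} $(w,\cl_i),(u,\rr_i)$ and \emph{columns} $(w,\rr_i),(u,\cl_i)$. The \emph{matrix of the pattern} has as its entries the total weights of the links between rows and columns.
\end{definition}

\begin{proposition}\label{prop:pattern}
If the cover of a pattern has a perfect matching, then the matrix of the pattern has non-zero determinant.
\end{proposition}
The proof is in Appendix~\ref{app:pattern}. We show there that in a minimal counterexample all perfect matchings have the same weight, and then that they have the same sign.

\begin{theorem}\label{thm:two}
Let $R=2$. For every stationary time series graph and all sets $X,Y$ of subprocesses,
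\begin{align*}
\rho(X,Y)=\Ns(X,Y)\geq N(X,Y).
\end{align*}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:linear}, applied to square submatrices, it suffices to show that $\det K(X,Y)\neq0$ whenever $K(X,Y)$ has a perfect matching. Consider the pattern with vertices $v^\vout$ and $v^\vin$ for $v\in V$. Each relation $u\to_k v$ gives an edge between $u^\vout$ and $v^\vin$ whose parity is that of $k$. Each $v$ gives one more edge, of parity $0$, between $v^\vout$ and $v^\vin$. All colors are present, except that $v^\vout$ lacks $\cl_i$ if $v_i\in X$ and lacks $\rr_i$ if $v_i\in Y$.

Put $z=1$ in $K(X,Y)$, and multiply all rows and columns $v_i^\vout$ by a new indeterminate $d_v$. The result is the matrix of this pattern, with the algebraically independent weights $-d_u\phi_{u,v}(k)$, $d_v$ and $\omega_v$. Its determinant is non-zero by Proposition~\ref{prop:pattern}.
\end{proof}

\subsection{Larger periods}
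\begin{example}[$R=3$]\label{ex:three}
Take the processes $u,u',a,b,c$ and the relations
\begin{align*}
u\to_0a,\quad u\to_0b,\quad u\to_0c,\qquad u'\to_0a,\quad u'\to_2b,\quad u'\to_1c.
\end{align*}
Let $X$ consist of the six subprocesses of $u$ and $u'$, and let $Y=\{a_1,a_2,b_2,b_3,c_1,c_3\}$. The links
\begin{align*}
u_1\to a_1,\quad u_2\to b_2,\quad u_3\to c_3,\quad u'_2\to a_2,\quad u'_1\to b_3,\quad u'_0\to c_1
\end{align*}
show that $N(X,Y)=6$. Divide each of $\X_a,\X_b,\X_c$ by its coefficient on $\X_u$. Up to their own noise terms, the rescaled processes have the form
\begin{align*}
\bar a(t)&=\X_u(t)+\alpha\X_{u'}(t),& \bar b(t)&=\X_u(t)+\beta\X_{u'}(t-2),& \bar c(t)&=\X_u(t)+\gamma\X_{u'}(t-1).
\end{align*}
All values of $\X_u$ and $\X_{u'}$ cancel in
\begin{align*}
\beta\big(\bar a(1)-\bar c(1)\big)+\gamma\big(\bar b(2)-\bar a(2)\big)+\alpha\big(\bar c(3)-\bar b(3)\big).
\end{align*}
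So a non-trivial linear combination of the subprocesses in $Y$, with constant coefficients, is uncorrelated with $X$ at all lags. Hence $\rho(X,Y)\leq5$. By normalizing the coefficient vector and taking limits, such a combination exists at every parameter value.
\end{example}

\begin{example}[$R\geq4$]\label{ex:sqrt}
Let $n=\lfloor\sqrt R\rfloor$. For $i,j\in[0,n-1]$, take the relation $u\to_jv$ with coefficient $\alpha_j$ and the relation $v\to_{ni}w$ with coefficient $\beta_i$. Let
\begin{align*}
X&=\{u_{-ni}\mid i\in[0,n-1]\},& Y&=\{w_j\mid j\in[0,n-1]\}.
\end{align*}
The paths $u_{-ni}\to v_{-(n-1)i}\to w_i$ are pairwise disjoint, so $N(X,Y)=n$. In \eqref{eq:source} we have $\theta(ni+j)=\beta_i\alpha_j$, and $\theta$ vanishes outside $[0,n^2-1]\subseteq[0,R-1]$. Therefore $[\Sp]_{X,Y}=[\omega_u\beta_i\alpha_j]_{i,j}$ and $\rho(X,Y)=1$. Every combination $\sum_j\delta_jw_j$ with $\sum_j\delta_j\alpha_j=0$ is uncorrelated with $X$ at all lags.
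\end{example}

The two examples prove the following.
\begin{proposition}\label{prop:fail}
For every $R\geq3$ there are a graph without feedback and sets $X,Y$ such that $\rho(X,Y)<N(X,Y)=|X|=|Y|$.
\end{proposition}

\section{The size of the rank loss}\label{sec:size}
We now turn to the second part of Question~\ref{q:main}. Let $\Gamma(R)$ be the supremum of $N(X,Y)/\rho(X,Y)$ over all stationary graphs and all sets $X,Y$ that are connected by a trek.

\subsection{A lower bound on the rank}
Let $A=\R(z)[\Phi,\Omega]$, and let $(e_v)_{v\in V}$ be the standard basis of $\Z^V$. We grade $A$ by
\begin{align*}
\deg\phi_{u,v}(k)&=e_v-e_u,&\deg\omega_v&=2e_v.
\end{align*}
This grading describes how the parameters change when the component processes are rescaled. We call a matrix over $A$ \emph{covariance-like} if its rows and columns carry labels in $V$ such that every entry with labels $u,v$ is homogeneous of degree $e_u+e_v$. For $D\subseteq V$, let $M^D$ be obtained from $M$ by setting to zero all indeterminates that involve a process in $D$.

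\begin{lemma}\label{lem:div}
Let $M$ be covariance-like of rank $r$. If $\rank M^D=r$ for all $D\subseteq V$ with $|D|\leq s$, then $2^s$ divides $r$.
\end{lemma}
The proof is in Appendix~\ref{app:div}. The lemma turns a small rank into a small set of processes that meets all treks.

\begin{theorem}\label{thm:lower}
Let $\G$ be any stationary time series graph, and let $\rho=\rho(X,Y)\geq1$. There is a set $D\subseteq V$ with $|D|\leq2\rho-1$ such that every trek from $X$ to $Y$ visits a subprocess of a process in $D$. In particular,
\begin{align*}
N(X,Y)&\leq R(2\rho-1),&\Ns(X,Y)&\leq2R(2\rho-1).
\end{align*}
\end{theorem}
\begin{proof}
The entries of $B$ and of its adjugate at $(u_i,v_j)$ are homogeneous of degree $e_v-e_u$. Hence
\begin{align*}
M=\det(B)\det(B^\ast)\,[\Sp]_{X,Y}=[\adj(B)^\top\Omega_R\adj(B^\ast)]_{X,Y}
\end{align*}
is covariance-like of rank $\rho$. By Lemma~\ref{lem:div}, a covariance-like matrix of rank $r\geq1$ loses rank when we delete a suitable set of at most $\nu(r)+1$ processes. The result is again covariance-like. Repeating this step, we find $D$ with $M^D=0$ and
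\begin{align*}
|D|\leq\sum_{r=1}^{\rho}(\nu(r)+1)=\rho+\sum_{j\geq1}\lfloor\rho/2^j\rfloor\leq2\rho-1.
\end{align*}
The determinants of $B$ and $B^\ast$ have constant term $1$, so $[\Sp]_{X,Y}$ also vanishes when $D$ is deleted. A trek avoiding $D$ would contribute a non-zero term to its power series, whose coefficients are non-negative. So there is no such trek. Finally, each of the $R|D|$ subprocesses of $D$ lies on at most one trek of a disjoint system, and on at most two treks of a system without sided intersection.
\end{proof}

\subsection{Rank one with many disjoint treks}
Example~\ref{ex:sqrt} loses a factor $\lfloor\sqrt R\rfloor$. We first observe that constructions of its type cannot lose more than $\sqrt R$.

\begin{proposition}\label{prop:sqrt}
Suppose that $\G$ has no feedback, that $X$ consists of subprocesses of one process $u$ without incoming relations, and that $Y$ consists of subprocesses of one process $w$. Then $N(X,Y)\leq\sqrt R\,\rho(X,Y)$.
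\end{proposition}
\begin{proof}
We may assume $N\geq1$. The entry at $(u_i,w_j)$ is non-zero exactly if some chain of relations from $u$ to $w$ has total lag congruent to $j-i$. Fix a chain of total lag $\Delta$ and set all other coefficients to zero. By \eqref{eq:source}, the entries that remain non-zero are those with $j-i\equiv\Delta$. They lie in distinct rows and columns, so there are at most $\rho$ of them. Thus $[\Sp]_{X,Y}$ has at most $\rho R$ non-zero entries.

The disjoint treks give an $N\times N$ submatrix with non-zero diagonal. Let its $i$-th row have $n_i$ non-zero entries. Order the indices at random, and keep $i$ if it is the first index in the support of row $i$. The kept indices give an invertible triangular submatrix. Taking expectations yields $\rho\geq\sum_i1/n_i\geq N^2/\sum_in_i\geq N^2/(\rho R)$.
\end{proof}

Auto-dependencies remove this obstruction, because a path may then use the same coefficient many times. We use them to make the subspectrum an exponential function on a box of high dimension.

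\begin{theorem}\label{thm:chain}
For every $R\geq2$ there are a graph, consisting of a chain of processes with auto-dependencies, and sets $X,Y$ such that
\begin{align*}
\rho(X,Y)&=1,&N(X,Y)=|X|=|Y|&\geq\frac{R}{q(R)}\,e^{-3\sqrt{\log R}},
\end{align*}
where $q(R)$ is the largest prime power dividing $R$.
\end{theorem}
\begin{proof}
Write $R=m_1\cdots m_d$ with pairwise coprime factors $2\leq m_1<\dots<m_d$, to be chosen at the end. Put $k_l=R/m_l$, and $\langle x\rangle=\sum_lx_lk_l$ for $x\in\Z^d$. By the Chinese remainder theorem,
\begin{align}\label{eq:crt}
\langle x\rangle\equiv\langle x'\rangle\pmod R\iff x_l\equiv x_l'\pmod{m_l}\ \text{ for all }l.
\end{align}

\textsc{Construction:} Take the chain $u\to_0v^1\to_0\dots\to_0v^d$, and let $c$ be the product of its coefficients. For each $l$, add the relation $v^l\to_{k_l}v^l$ with coefficient $a_l$. Put $L_l=\lceil m_l/2\rceil$ and $s=(L_1-1,\dots,L_d-1)$, and define
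\begin{align*}
Q=\Big\{x\in\prod_{l=1}^d[0,L_l-1]\ \Big|\ x_1+\dots+x_d\equiv0\pmod{L_d}\Big\}.
\end{align*}
Then $|Q|=L_1\cdots L_{d-1}$. Since $L_l\leq L_d$, an element of $Q$ is determined by any $d-1$ of its coordinates. Let
\begin{align*}
X&=\{u_{\langle x\rangle}\mid x\in Q\},&Y&=\{v^d_{\langle y\rangle}\mid y\in Q+s\}.
\end{align*}
Both sets have $|Q|$ elements by \eqref{eq:crt}.

\textsc{Rank:} The coefficient of $\eta_u(t-k)$ in $\X_{v^d}(t)$ is $c\sum_n\prod_la_l^{n_l}$, where the sum is over $n\in\Z_{\geq0}^d$ with $\langle n\rangle=k$. For $x\in Q$ and $y\in Q+s$ we have $0\leq y_l-x_l\leq2L_l-2<m_l$. By \eqref{eq:crt}, the vectors $n\geq0$ with $\langle n\rangle\equiv\langle y-x\rangle$ are therefore given by $n_l=y_l-x_l+j_lm_l$ with arbitrary $j_l\geq0$. They satisfy $\langle n\rangle=\langle y-x\rangle+R\sum_lj_l$. Now \eqref{eq:source} gives
\begin{align*}
\Sp_{u_{\langle x\rangle},\,v^d_{\langle y\rangle}}=c\,\omega_u\prod_{l=1}^d\frac{a_l^{\,y_l-x_l}}{1-a_l^{m_l}z^{-1}}.
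\end{align*}
This is a function of $x$ times a function of $y$, so $\rho(X,Y)=1$.

\textsc{Disjoint treks:} For $x\in Q$, consider the directed path that starts at $u_{\langle x\rangle}$ and, for $l=1,\dots,d$ in turn, enters the process $v^l$ and follows its auto-dependency $s_l$ times. It ends at $v^d_{\langle x+s\rangle}$. Its vertices in $v^l$ are of the form $v^l_{\langle p\rangle}$, where $p_j=x_j+s_j$ for $j<l$ and $p_j=x_j$ for $j>l$. By \eqref{eq:crt}, each such vertex determines $d-1$ coordinates of $x$, and hence $x$. So the paths are pairwise disjoint, and
\begin{align*}
N(X,Y)=|Q|\geq\frac{R}{2^{d-1}m_d}.
\end{align*}

\textsc{Choice of the factors:} Let $b=\max\{q(R),e^{\sqrt{\log R}}\}$. Start with the prime power factorization of $R$. As long as two factors have product at most $b$, merge them. At the end, $m_d\leq b$, and all factors but at most one exceed $\sqrt b$. Hence $d-1\leq2\log R/\log b\leq2\sqrt{\log R}$, and
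\begin{align*}
2^{d-1}m_d\leq q(R)\,e^{(1+\log4)\sqrt{\log R}}\leq q(R)\,e^{3\sqrt{\log R}}.&\qedhere
\end{align*}
\end{proof}

\begin{corollary}\label{cor:gamma}
We have $\Gamma(2)=1$, and $\Gamma(R)>1$ for $R\geq3$. For all $R\geq2$,
\begin{align*}
\max\Big\{\lfloor\sqrt R\rfloor,\ \frac{R}{q(R)}\,e^{-3\sqrt{\log R}}\Big\}\leq\Gamma(R)\leq2R.
\end{align*}
In particular, $\Gamma(R)=R^{1+o(1)}$ along the sequence $R=\lcm(1,\dots,n)$.
\end{corollary}
\begin{proof}
Combine Section~\ref{sec:threshold} with Theorems~\ref{thm:lower} and~\ref{thm:chain}. For $R=\lcm(1,\dots,n)$ we have $q(R)\leq n=O(\log R)$ by Chebyshev's estimate.
\end{proof}

\section{Identification under temporally incomplete observations}\label{sec:id}
A singular subspectrum shows that the instrumental formula cannot be evaluated. It does not yet exclude other ways to recover the effect, for instance ones that exploit time invariance. In this section, we show that there need not be any.

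As in \cite{Reiter}, an \emph{observational structure} specifies for each $v\in V$ the set $O_v$ of times at which $\X_v$ is observed. This set is a finite, possibly empty, union of residue classes. Fix a subprocess $y_n$. Its \emph{parent set} $W$ consists of the subprocesses $w_j$ with $w\neq y$ that have a directed path to $y_n$ on which all later vertices are subprocesses of $y$. The vector $h$ of \emph{link functions} into $y_n$ is the column $y_n$ of $[\Phi_R]_{W,y}(I-[\Phi_R]_{y,y})^{-1}$, where the subscript $y$ stands for all subprocesses of $y$.

\begin{definition}[Instrumental set]\label{def:iv}
A set $X$ of subprocesses is \emph{instrumental} for $y_n$ if the following hold.
\begin{enumerate}
\item No element of $X$ can be reached by a directed path, possibly trivial, from a subprocess of $y$.
\item $|X|=|W|=N(X,W)$.
\item For all $v_i\in X$, $w_j\in W\cup\{y_n\}$ and $m\in\Z$, there is a $t$ with $Rt+i\in O_v$ and $R(t-m)+j\in O_w$.
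\end{enumerate}
\end{definition}
The third condition says that all covariances that make up $\Sp_{v_i,w_j}$ are observed, which is the linear identifiability of \cite[Section~5.2]{Reiter}. The three conditions imply the hypotheses of \cite[Theorem~18]{Reiter} for the $R$-periodic graph. Our first condition is slightly stronger than the one there, since it refers to all subprocesses of $y$. So an instrumental set identifies $h$ for generic coefficients that vary freely with period $R$.

\begin{theorem}\label{thm:id}
Consider SVAR processes with time-invariant coefficients.
\begin{enumerate}
\item[(a)] Let $R=2$, and let $X$ be instrumental for $y_n$. Then $h^\top=[\Sp]_{y_n,X}[\Sp]_{W,X}^{-1}$. In particular, the observed covariances determine $h$ for almost all stable parameter values.
\item[(b)] For every $R\geq3$ there are a graph without feedback, an observational structure, and an instrumental set for a subprocess $y_0$, with the following property. If the noise is Gaussian, then every parameter value lies in a family of dimension $\max\{1,\lfloor\sqrt R\rfloor-1\}$ whose members have the same observed distribution and pairwise different link functions into $y_0$.
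\end{enumerate}
\end{theorem}
\begin{proof}
(a) The subprocess $y_n$ is the sum of the subprocesses in $W$, filtered by $h$, and a filtered version of $\eta_y$. By the first condition, $\eta_y$ is independent of $X$. Hence $[\Sp]_{y_n,X}=h^\top[\Sp]_{W,X}$. The last matrix is invertible by the second condition and Theorem~\ref{thm:two}. Both subspectra are observed by the third condition.

(b) Take the graph and the sets $X,Y$ of Example~\ref{ex:three} if $R=3$, and of Example~\ref{ex:sqrt} otherwise. Write the elements of $Y$ as $w_j$, with the integer subscripts $j\in[0,R]$ used there. Add a process $y$ and, for each $w_j\in Y$, a relation $w\to_{R-j}y$ with coefficient $\lambda_{w_j}$. Then
\begin{align}\label{eq:target}
\X_y(Rt+R)=\sum_{w_j\in Y}\lambda_{w_j}\X_w(Rt+j)+\eta_y(Rt+R).
\end{align}
The parent set of $y_0=y_R$ is $Y$, and its link functions are the $\lambda_{w_j}$, up to fixed powers of $z$.

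As there is no feedback, all coefficient values are stable. Moreover, there is an $L$ such that each $\X_v(t)$ depends only on the noise at the times in $[t-L,t]$. Enumerate the subprocesses in $Y\cup\{y_R\}$ as $\xi_0,\dots,\xi_g$. We observe the subprocesses in $X$ completely, we observe $\xi_m(t)$ for
\begin{align*}
t\equiv m(L+2)\pmod{(g+1)(L+2)},
\end{align*}
and we observe nothing else. Then $X$ is instrumental for $y_0$. Any two observed values of the $\xi_m$ are at least $R(L+2)-R>L$ time steps apart, and hence independent.

The process $y$ has no outgoing relation. Therefore the only observed second moments that depend on $(\lambda,\omega_y)$ are the variance of $\X_y$ and the covariances between $y_R$ and $X$. By the two examples, there is a space of real vectors $\delta$, of dimension $\max\{1,\lfloor\sqrt R\rfloor-1\}$, such that $\sum_{w_j\in Y}\delta_{w_j}\X_w(Rt+j)$ is uncorrelated with all values of the subprocesses in $X$. By \eqref{eq:target}, replacing $\lambda$ by $\lambda+\delta$ leaves the covariances between $y_R$ and $X$ unchanged. For small $\delta$, the variance of $\X_y$ is restored by changing $\omega_y$ to another positive value. The observed process is Gaussian with mean zero, so its distribution is unchanged.
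\end{proof}

In the setting of part (b), the null set of periodic coefficients that is excluded in \cite[Theorem~18]{Reiter} contains the entire time-invariant model.

\section{Discussion}
\subsection{Summary}
The trek criterion and the instrumental formula of \cite{Reiter} can be applied to the even and odd subprocesses of any stationary SVAR model. Two is the largest period for which this is true. For larger periods, disjoint treks certify at least a fraction $1/(2R)$ of the rank that they certify for free periodic coefficients. Along the periods $\lcm(1,\dots,n)$, this fraction is optimal up to a factor $R^{o(1)}$. With Gaussian noise, a loss of rank can make the effect itself unidentifiable, at every period $R\geq3$.

\subsection{Future work}
Our bounds do not determine the growth of $\Gamma(R)$ along all periods. For prime $R$ they give only $\lfloor\sqrt R\rfloor\leq\Gamma(R)\leq2R$, and we do not know whether $\Gamma(R)=o(R)$. We also give no exact graphical description of the rank for $R\geq3$. It would be useful to find conditions on the lags under which the trek criterion holds for all periods. Finally, Theorem~\ref{thm:id}(b) concerns Gaussian noise, and it leaves open how much of the lost information can be recovered from higher cumulants.

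\appendix
\section{Non-vanishing of pattern determinants}\label{app:pattern}
\begin{proof}[Proof of Proposition~\ref{prop:pattern}]
Take a counterexample with the fewest nodes and, subject to that, the fewest edges. Throughout, \emph{matching} means perfect matching of the cover. We ignore vertices without colors. Note that deleting nodes from the cover gives the cover of a smaller pattern.

\textsc{Step 1: Every link lies in a matching.} Otherwise, apply Hall's theorem to the cover without the two ends of the link. This gives a non-empty proper set of rows that has, in the whole cover, exactly as many neighbors as elements. The matrix is then block triangular. Its two diagonal blocks belong to smaller patterns that have matchings, so its determinant is non-zero.

\textsc{Step 2: Every matching uses at least one copy of each edge, but not all of its copies. If an in-vertex has top links, then no matching uses all of them.} If a matching uses no copy of $e$, we put $x_e=0$ and obtain a smaller counterexample. Now suppose that a matching uses all $m\geq1$ links that carry some indeterminate. Up to sign, the coefficient of its $m$-th power in the determinant is the determinant of the pattern in which the ends of these links are deleted. This is again a smaller counterexample.

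\textsc{Step 3: Every in-vertex $w$ has one of the following two types.}
\begin{itemize}
\item \emph{Thin:} $|F_w|=2$, there is no top link, and $w$ has two edges.
\item \emph{Full:} $F_w=\Col$, and $w$ has one or two edges.
\end{itemize}
By Steps 1 and 2, $w$ cannot have exactly one top link. If it has none, then $|F_w|\leq2$. By Step 2, each edge at $w$ then has two copies, of which every matching uses one. So $w$ is thin. If $w$ has two top links, then $F_w=\Col$, and some matching uses exactly one of them. This matching uses two copies of edges at $w$. Since it uses every edge, $w$ is full.

\textsc{Step 4: Every matching uses exactly one top link at each full vertex $w$.} Suppose that a matching $T$ uses none. If all edges at $w$ lead to the same out-vertex $u$, then $T$ matches the four nodes of $w$ with four nodes of $u$. By Step 2, $u$ has no further edges. So every matching matches the nodes of $u$ with those of $w$, and the top links contradict Step 1.

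Hence $w$ has edges $e$ and $f$ to distinct out-vertices $u$ and $u'$. Applying $\sigma$ to the colors of an out-vertex while changing the parities of all its edges does not change the cover. So we may assume $p_e=p_f=0$. Then $T$ matches each node $(w,c)$ with $(u,c)$ or $(u',c)$, and thus $F_u\cup F_{u'}=\Col$.

Put $\omega_w=0$, $x_e=1$ and $x_f=-1$. For each $c\in F_u\cap F_{u'}$, add the row or column $(u',c)$ to the row or column $(u,c)$. Each of the four rows and columns of $w$ now has a single non-zero entry, and we expand the determinant along them. What remains is the matrix of a smaller pattern. In it, $w$ is deleted, and $u,u'$ are merged into one out-vertex that has the color set $F_u\cap F_{u'}$ and inherits their other edges. This pattern has a matching, because for $c\in F_u\cap F_{u'}$ exactly one of $(u,c)$ and $(u',c)$ is matched by $T$ outside $w$. Its determinant is therefore non-zero, a contradiction.

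\textsc{Step 5: Two matchings of opposite sign.} By Steps 2 to 4, every matching uses exactly two copies of edges at each in-vertex. If the vertex has two edges, it uses one copy of each. If the vertex has one edge, it uses one copy with an $\cl$-color and one with an $\rr$-color. So all matchings have the same weight. Since the determinant vanishes, there are matchings $T,T'$ of opposite sign.

Choose them such that their symmetric difference $Z$ is as small as possible. Then $Z$ is a single cycle. Moreover, no top link $\tau$ is a chord of $Z$. Indeed, the ends of $\tau$ would split $Z$ into two paths $Z_1,Z_2$ of odd length at least three, where $Z_1$ starts and ends with links of $T$. Exchanging along the cycle $Z_1\cup\{\tau\}$ turns $T$ into a matching that differs from $T'$ in $Z_2\cup\{\tau\}$. It is closer to both $T$ and $T'$ than they are to each other, and its sign differs from that of one of them.

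\textsc{Step 6: The relative sign is a product of local signs.} We name the links of a matching by \emph{slots}. There is one \emph{edge slot} for each edge that is used once. An edge that is used twice has two edge slots, one for its $\cl$-copy and one for its $\rr$-copy. There is one \emph{top slot} for each full vertex. The \emph{first end} of an edge slot is at its in-vertex, and the first end of a top slot is its $\cl$-node. Each matching gives a bijection from the slot ends to the nodes. Let $\pi$ send the node that $T$ assigns to a slot end to the node that $T'$ assigns to it. Then $\pi$ restricts to a permutation $\pi_a$ of the colors of each vertex $a$.

List the slots in a fixed order, and write down the row and then the column of each link. The sign of this ordering of the nodes equals the sign of the matching, up to a factor that does not depend on the matching. Writing down first and second ends instead reverses exactly the copies with an $\rr$-color. Their number is the number of $\rr$-nodes at out-vertices, which also does not depend on the matching. Therefore
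\begin{align}\label{eq:sign}
\sgn(T)\sgn(T')=\sgn(\pi)=\prod_a\sgn(\pi_a).
\end{align}

\textsc{Step 7: The local signs multiply to one.} We say that an edge slot \emph{moves} if $T$ and $T'$ assign different links to it. Its color then changes at both ends. It cannot change between $\cl_i$ and $\rr_i$ at its in-vertex. In that case, both ends of a top link would lie on $Z$ while the link belongs to neither matching, contrary to Step 5. The colors at the out-vertex are obtained by applying $\sigma^{p_e}$, so such a change cannot occur there either. Hence, at both ends, every move follows a side of the square
\begin{align*}
\cl_0\ \text{---}\ \cl_1\ \text{---}\ \rr_0\ \text{---}\ \rr_1\ \text{---}\ \cl_0 .
\end{align*}
Call a move \emph{left} if it is between $\cl_0$ and $\cl_1$. This does not depend on the end at which it is read. Let $m_a$ be the number of moving edge slots at $a$, and let $l_a$ be the number of left ones. We claim that $m_a$ is even and
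\begin{align}\label{eq:local}
\sgn(\pi_a)=(-1)^{m_a/2+l_a}.
\end{align}

First let $a$ be an out-vertex or a thin vertex, so that all its slots are edge slots. A non-trivial cycle of $\pi_a$ is either a transposition or a rotation of the square. A transposition has two moves, of which none or both are left. A rotation has four moves, of which exactly one is left. In both cases the cycle is an odd permutation and contributes an odd number to $m_a/2+l_a$.

Now let $a$ be full. Suppose that $T$ uses the top link with subscript $i$, and put $j=1-i$. If $T'$ uses the same top link, then an edge slot could only move between $\cl_j$ and $\rr_j$. So nothing moves, and \eqref{eq:local} holds. Otherwise $m_a=2$, and $\pi_a$ maps $\cl_i\mapsto\cl_j$ and $\rr_i\mapsto\rr_j$. If it maps $\cl_j\mapsto\cl_i$ and $\rr_j\mapsto\rr_i$, then it is even and $l_a=1$. If it maps $\cl_j\mapsto\rr_i$ and $\rr_j\mapsto\cl_i$, then it is a $4$-cycle and $l_a=0$. This proves \eqref{eq:local}.

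The sum $\sum_al_a$ is even, since every left move is counted at two vertices. The sum $\sum_am_a/2$ is the number of moving edge slots. It is even too, since $m_w\in\{0,2\}$ at every in-vertex $w$. By \eqref{eq:sign} and \eqref{eq:local}, $T$ and $T'$ have the same sign, a contradiction.
\end{proof}

\section{A divisibility property of the rank}\label{app:div}
We use Hilbert's syzygy theorem in the following form \cite[Proposition~8.18]{MS}. Let a polynomial ring over a field be graded by $\Z^V$, with homogeneous variables. Then every finitely generated graded module has a finite graded resolution by free modules of finite rank. The grading need not be positive.

\begin{proof}[Proof of Lemma~\ref{lem:div}]
Let $F$ be the graded free $A$-module with one basis vector of degree $-e_u$ for each row of $M$ with label $u$. A column with label $v$ is then a homogeneous element of $F$ of degree $e_v$. Let $E\subseteq F$ be the submodule generated by the columns, and choose a graded free resolution
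\begin{align}\label{eq:res}
0\to E_m\to\dots\to E_0\to E\to0.
\end{align}
Call a degree even or odd according to the sum of its coordinates. All indeterminates have even degree, so \eqref{eq:res} is the direct sum of its even and its odd part. Since $E$ lives in odd degrees, we may keep only the odd part. Define
\begin{align*}
\chi(t)=\sum_{i=0}^m(-1)^i\sum_{b}t^{\deg b}\ \in\ \Z[t_v^{\pm1}\mid v\in V],
\end{align*}
where $b$ runs through a homogeneous basis of $E_i$. All these degrees are odd, so $\chi(-t)=-\chi(t)$. For $D\subseteq V$, let $g(D)$ be the value of $\chi$ at the point with $t_v=-1$ for $v\in D$ and $t_v=1$ otherwise. Thus
\begin{align}\label{eq:odd}
g(V)=-g(\emptyset).
\end{align}

We show next that $g(D)=r$ if $|D|\leq s$. Let $\mathfrak p$ be the prime ideal generated by the indeterminates that involve $D$, and let $\kappa$ be the fraction field of $A/\mathfrak p$. By assumption, some $r\times r$ minor of $M$ is a unit in the local ring $A_{\mathfrak p}$, and all larger minors vanish. Invertible row and column operations over $A_{\mathfrak p}$ therefore bring $M$ to the form $I_r\oplus0$. So $E_{\mathfrak p}$ is a free direct summand of $F_{\mathfrak p}$, and the localization of \eqref{eq:res} is split exact. Tensoring with $\kappa$ gives an exact sequence of vector spaces
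\begin{align*}
0\to E_m\otimes\kappa\to\dots\to E_0\otimes\kappa\to\im(M^D)\to0,
\end{align*}
where $\im(M^D)\subseteq F\otimes\kappa$ has dimension $r$.

The degree of a homogeneous polynomial outside $\mathfrak p$ has all its $D$-coordinates equal to zero. Consequently, if we grade the basis vectors by the $D$-coordinates of their degrees, all maps in this sequence preserve the grading. For the same reason, the rows of $M^D$ with a label in $D$ vanish, so $\im(M^D)$ lies in degree zero. Taking Euler characteristics in each degree shows that $\chi(t)=r$ whenever $t_v=1$ for all $v\notin D$. In particular, $g(D)=r$.

Finally, each monomial of $\chi$ contributes to $g(D)$ an integer multiple of $\prod_{v\in J}(1-2\cdot\mathbf 1_D(v))$, where $J$ is the set of coordinates in which its exponent is odd. Expanding these products gives integers $c_I$, independent of $D$, such that
\begin{align*}
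g(D)=\sum_{I\subseteq D}(-2)^{|I|}c_I\qquad\text{for all }D\subseteq V.
\end{align*}
Since $g(D)=r$ for $|D|\leq s$, induction on $|I|$ gives $c_\emptyset=r$ and $c_I=0$ for $1\leq|I|\leq s$. Hence $g(V)\equiv r$ modulo $2^{s+1}$. By \eqref{eq:odd} we also have $g(V)=-r$. So $2^{s+1}$ divides $2r$.
\end{proof}

\end{document}
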